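# Minimax scaling of retraceable Metropolis–Hastings schemes with rough product targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vogrinc and Kendall used fractional Brownian motion of Hurst index $H$ to build $n$-dimensional product targets on which the proposal variance of MALA scales as $n^{-1/(2+H)}$. We determine how much of this loss a change of algorithm can recover. We consider stationary runs that make at most $N$ gradient evaluations and $K$ accept/reject decisions. The runs must be *retraceable*, meaning that they can be played backwards through the same evaluation points. Over products of possibly different Hölder perturbations of the Normal density, of smoothness $\beta>1$, the minimax expected squared jump distance per coordinate is of order
$$\min\{1,\ (KN^{2\beta-1}/n)^{1/\beta}\},$$
provided $N$ is at least a constant depending on $\beta$. In the mean, the same exponents govern the fractional Brownian examples, with $\beta=2+H$, when each coordinate has its own independent path. The rate is attained by randomised Hamiltonian Monte Carlo, applied in blocks of coordinates when $K>1$. In particular, with a single decision, jumps of order one can be guaranteed for $O(n^{1/4})$ gradients if and only if $\beta\ge 5/2$.

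## 1. Introduction

Optimal scaling theory compares Markov chain Monte Carlo algorithms by asking how far they can move on a product target in high dimension $n$. For smooth targets the expected squared jump distance (ESJD) per coordinate is of order $n^{-1}$ for Random walk Metropolis (Roberts, Gelman and Gilks, 1997). It is of order $n^{-1/3}$ for the Metropolis adjusted Langevin algorithm, MALA (Roberts and Rosenthal, 1998). Hamiltonian Monte Carlo (HMC) makes jumps of order one for $n^{1/4}$ gradient evaluations when the potential has four derivatives (Beskos et al., 2013). With enough smoothness, higher order proposals make the exponent as small as one likes (Dobson, Sanz-Serna and Zygalakis, 2026).

Vogrinc and Kendall (2021) showed that smoothness matters here. They perturbed the second derivative of a Normal potential by a fractional Brownian motion (fBM) of Hurst index $H$, and found that the MALA exponent changes from $1/3$ to $1/(2+H)$. In their closing section they propose this rate as a benchmark for modified algorithms. They also ask about using a different fBM path in each coordinate.

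We find how far the benchmark can be beaten within a wide class of algorithms. A *scheme* may evaluate derivatives of the potential at $N$ adaptively chosen points, and may ask $K$ arbitrary yes/no questions about the target. An accept/reject step is one such question. The only structural requirement is that a stationary run can be reversed through the same evaluation points. This is a version of the super-detailed balance used in molecular simulation (Frenkel and Smit, 2002). It holds for a single step of MALA or HMC. It also holds for a whole run of such steps, including non-reversible runs with persistent momentum (Horowitz, 1991).

On product targets with possibly different factors of smoothness $\beta>1$, three regimes appear.

| Schemes allowed | Best worst-case ESJD per unit of work $N+K$ |
|---|---|
| bounded $N$ and $K$ | $n^{-1/\beta}$ |
| any $N$, one decision | $n^{-1/(2\beta-1)}$ |
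| any $N$ and $K$ | $n^{-1/(2\beta)}$ |

The first line shows that the anomalous MALA exponent cannot be improved by any retraceable step of bounded cost. The last line shows that the MALA step length $n^{-1/(2\beta)}$ is a speed limit: in the worst case no retraceable run covers more than a constant multiple of it per unit of work. The scheme attaining the last line uses the product structure. The schemes attaining the other two do not.

The polynomial lower bounds that we know of for Metropolised samplers concern particular algorithms. Chewi et al. (2021) treat MALA, using a rapidly oscillating perturbation of the Normal density, and Lee, Shen and Tian (2021) treat MALA and leapfrog HMC. Crucinio et al. (2023) and Dinh, Ho and Nguyen (2024) study potentials with kinks. Bounds for unrestricted samplers cover more algorithms but are much smaller: at constant condition number, Zhou and Suzuki (2026) obtain superpolylogarithmic growth in $n$.

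The exponent $1/3$, which is our second line at $\beta=2$, is familiar from *unadjusted* randomised integrators. See Shen and Lee (2019) and Bou-Rabee and Marsden (2022), and Cao, Lu and Wang (2021) for a lower bound on simulating the underdamped Langevin diffusion. Our schemes need not approximate any dynamics.

The method builds on two classical ideas from numerical integration. Hiding random bumps between evaluation points goes back to Bakhvalov (1959). Randomly dilating a grid to gain half an order of accuracy was used by Krieg and Novak (2017). The link to Markov chains is an exponential inequality, Proposition 6, which charges each decision $\log 2$ against the Hellinger separation between the hidden bumps as seen from the two ends of the run. It is similar in spirit to the fluctuation relation with feedback of Sagawa and Ueda (2010).

Section 2 states the results and Section 3 proves the general inequality. Sections 4 and 5 apply it to Hölder and to fractional Brownian targets. Section 6 bounds the energy error of HMC on rough potentials, and Section 7 deduces that the bounds are attained. Section 8 discusses limitations and open questions.

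## 2. Main results

All targets have the form
$$\Pi(dx)=\prod_{i=1}^n\pi_{W_i}(x_i)\,dx_i,\qquad \pi_W(x)=\frac{1}{Z(W)}\exp\Big(-\frac{x^2}{2}+W(x)\Big),\tag{1}$$
with $W_i(0)=W_i'(0)=0$. The potential is $V(x)=-|x|^2/2+\sum_iW_i(x_i)$.

Fix $\beta>1$ and put $k=\lceil\beta\rceil-1$. Let $\|W\|_\beta$ be the largest of the numbers
$$\sup_{x\ne y}\frac{|W^{(k)}(x)-W^{(k)}(y)|}{|x-y|^{\beta-k}}\qquad\text{and}\qquad \sup_x|W^{(l)}(x)|\quad(2\le l\le k).$$
For $0<\varepsilon\le1/2$, the class $\mathcal T_n(\beta,\varepsilon)$ consists of the targets (1) with $\|W_i\|_\beta\le\varepsilon$ for all $i$. When $\beta\ge2$ these are strongly log-concave, with condition number at most $(1+\varepsilon)/(1-\varepsilon)$.

An **$(N,K)$-scheme** receives a point $X\in\mathbb R^n$ and an independent random seed. In any adaptive order it performs at most $N$ evaluations and at most $K$ tests, and then it outputs $Y\in\mathbb R^n$.

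- An *evaluation* at $q\in\mathbb R^n$ returns the derivatives of $V$ at $q$ of orders $1,\dots,k$.
- A *test* returns one bit. This may be any measurable function of the target, of $X$, of the seed and of earlier answers.

All choices made by the scheme are measurable functions of $X$, the seed and the answers received. These functions and the law of the seed do not depend on the target.

The **record** of a run is $\mathcal R=(\mathcal R_1,\dots,\mathcal R_n)$, where $\mathcal R_i$ is the unordered set of $i$-th coordinates of the evaluation points. We always take $X\sim\Pi$, and define
$$\operatorname{ESJD}=\tfrac1n\,\mathbb E|Y-X|^2 .$$

A scheme is **retraceable** on a class of targets if there is a second $(N,K)$-scheme, its *reverse*, with the following property. For every target in the class, the start, output and record $(X',Y',\mathcal R')$ of the reverse satisfy
$$(X,Y,\mathcal R)\ \overset{d}{=}\ (Y',X',\mathcal R').\tag{2}$$
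In particular $Y\sim\Pi$. Lemma 5 checks (2) for the usual Metropolis–Hastings constructions.

Throughout, $n,N,K\ge1$ and
$$\delta=\big(KN^{2\beta-1}/n\big)^{1/(2\beta)}.$$
Positive constants $c,C$ may change from line to line. They never depend on $n$, $N$ or $K$.

**Theorem 1 (Bound for Hölder targets).** *Let $\beta>1$ and $0<\varepsilon\le 1/2$. There is $C=C(\beta,\varepsilon)$ such that the following hold.*

*(i) For every $(N,K)$-scheme that is retraceable on $\mathcal T_n(\beta,\varepsilon)$, some target in this class has*
$$\operatorname{ESJD}\le C\min\{1,\delta^2\}.$$

*(ii) Suppose that up to $K$ of the evaluations, in the scheme and in its reverse, also return the exact value $V(q)$. Then (i) holds with $K$ replaced by $K\log(2n)$ in the definition of $\delta$.*

The bound in (i) is attained.

**Theorem 2 (Attainment).** *For each $\beta>1$ there are $c>0$ and an integer $N_0$ with the following property. For all $n,K\ge1$ and $N\ge N_0$ there is a retraceable $(N,K)$-scheme, using only first derivatives in its evaluations, such that*
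$$\operatorname{ESJD}\ge c\min\{1,\delta^2\}\qquad\text{for every target in }\mathcal T_n(\beta,1/2).$$
*One can take $N_0=1$ for $\beta\le5/2$, and $N_0=3$ for $\beta\le 9/2$.*

For $K=1$ and $2\le\beta\le5/2$ the scheme is leapfrog HMC, with the step size drawn once per trajectory from an interval $[h_0,2h_0]$. Randomising the step size in this way is common practice (Neal, 2011). For $K>1$ the coordinates are split into blocks, each accepted or rejected separately.

Let $E^*(N,K)$ be the supremum, over retraceable $(N,K)$-schemes, of the infimum of the ESJD over $\mathcal T_n(\beta,\varepsilon)$.

**Corollary 3.** *For fixed $N\ge N_0$ and $K$, we have $E^*(N,K)\asymp n^{-1/\beta}$. Moreover*
$$\sup_N\frac{E^*(N,1)}{N}\asymp n^{-1/(2\beta-1)},\qquad \sup_{N,K}\frac{E^*(N,K)}{N+K}\asymp n^{-1/(2\beta)}.$$

Thus the classical cost $n^{1/4}$ of HMC can be guaranteed with one decision exactly when $\beta\ge5/2$. This is half a derivative less than MALA needs for its own classical rate.

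We turn to the examples of Vogrinc and Kendall. Fix $H\in(0,1)$ and $a>0$, and let $\varphi(u)=\min\{1,a^3|u|^{-3}\}$ be their localisation function. Let $B^1,B^2,\dots$ be independent two-sided fBMs of index $H$, and set
$$W_i(x)=\int_0^xB^i_u\,\varphi(u)\,(x-u)\,du.\tag{3}$$
Each factor $\pi_{W_i}$ is one of their MALA marginals. The law of this environment does not depend on the scheme or on its budget.

**Theorem 4 (Fractional Brownian targets).** *Let the target be given by (1) and (3), and put $\beta=2+H$. Expectations below are over the environment.*

*(i) There is $C=C(H,a)$ such that every $(N,K)$-scheme that is retraceable on a set of environments of probability one satisfies*
$$\mathbb E[\operatorname{ESJD}]\le C\min\big\{1,\ (KN^{3+2H}/n)^{1/(2+H)}\big\}.$$

*(ii) For each $\beta'\in(2,2+H)$ there is $c=c(H,a,\beta')$ such that, whenever $N\ge3$, some such scheme satisfies*
$$\mathbb E[\operatorname{ESJD}]\ge c\min\big\{1,\ (KN^{2\beta'-1}/n)^{1/\beta'}\big\}.$$

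## 3. Generalities concerning retraceable schemes

Extend the state to $(x,v)$, where the auxiliary variable $v$ has a law $\lambda$ that does not depend on the target. Call a move *elementary* if it is of one of two kinds.

(a) It is a $\lambda$-reversible update of $v$ that does not involve the target.

(b) It is a Metropolis–Hastings step for $\Pi\otimes\lambda$ that proposes $\Theta(x,v)$. Here $\Theta$ is an involution computed from evaluations, and the computation has the same record at $(x,v)$ as at $\Theta(x,v)$.

The condition on records can always be arranged by also computing $\Theta$ at the proposed point. This at most doubles the number of evaluations.

**Lemma 5.** *Any fixed finite sequence of elementary moves, started with $v\sim\lambda$, is a retraceable scheme. It uses one test for each move of kind (b).*

*Proof.* In stationarity, an elementary move makes the triple (old state, new state, record) exchangeable in its first two entries. This is clear for kind (a) and for rejected proposals. For accepted proposals it holds because $\Theta$ preserves both the record and the measure $\alpha\cdot(\Pi\otimes\lambda)$, where $\alpha$ is the acceptance probability.

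By the Markov property, the states and records of a run, read backwards, have the law of a run of the same moves in the opposite order. The union of the records does not depend on their order, so (2) follows. ∎

This covers MALA and other non-degenerate Gaussian proposals whose mean and covariance are computed from evaluations. It also covers HMC with any reversible splitting integrator, partial momentum refreshment, momentum flips, and fixed compositions of these.

Now let the target $\Pi_\omega$ depend on a random environment $\omega$, and let $X\sim\Pi_\omega$ given $\omega$. Expectations include the environment.

**Proposition 6.** *Suppose there are measurable functions $F(\omega,x,y,\mathcal R)\ge0$ and $S:\mathbb R^2\to[0,\infty)$, and constants $C_0$ and $\gamma\ge2$, with the following properties.*

*(A) Every $(N,0)$-scheme satisfies $\mathbb E\,F(\omega,X,Y,\mathcal R)\le1$.*

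*(B) Whenever $|\mathcal R_i|\le N$ for all $i$,*
$$F(\omega,x,y,\mathcal R)\,F(\omega,y,x,\mathcal R)\ge\exp\Big(2\sum_iS(x_i,y_i)\Big).$$

*(C) $\mathbb E|X_i|^\gamma\le C_0$ for all $i$, and for all real $x,y$,*
$$|x-y|^2\le C_0\,\delta^2\Big(\frac nK\,S(x,y)+(1+|x|+|y|)^\gamma\Big).$$

*Then every $(N,K)$-scheme that is retraceable on a set of environments of probability one satisfies*
$$\mathbb E\exp\Big(\sum_iS(X_i,Y_i)\Big)\le2^K\qquad\text{and}\qquad\mathbb E[\operatorname{ESJD}]\le C(C_0,\gamma)\min\{1,\delta^2\}.$$

*Proof.* For each string in $\{0,1\}^K$, run the scheme with that string in place of the answers to its tests. If false answers lead to an undefined step or an exceeded budget, stop and output $X$. This defines $2^K$ schemes of type $(N,0)$.

For every $\omega$, $X$ and seed, the true run coincides with one of these runs. Since $F\ge0$, property (A) gives
$$\mathbb E\,F(\omega,X,Y,\mathcal R)\le2^K.$$
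The same argument applies to the reverse scheme. By (2) it gives
$$\mathbb E\,F(\omega,Y,X,\mathcal R)\le2^K.$$
Average these two bounds. The inequality between arithmetic and geometric means, together with (B), proves the first claim.

Jensen's inequality now gives $\sum_i\mathbb E\,S(X_i,Y_i)\le K\log2$. Since $Y_i$ has the law of $X_i$, summing (C) over the coordinates gives $\mathbb E[\operatorname{ESJD}]\le C\delta^2$. Also $\mathbb E|Y_i-X_i|^2\le4\,\mathbb EX_i^2\le C$. ∎

The proof does not use the form of the answer to an evaluation. We may therefore let evaluations disclose more, provided (A) still holds.

For the next two sections, fix a smooth probability density $\psi$ supported in $[1/4,3/4]$. For an interval $I$ write $\psi_I(x)=\psi((x-\inf I)/|I|)$, so that $\int\psi_I=|I|$.

## 4. Application to Hölder targets

If $\delta>1$, Theorem 1(i) holds for the standard Normal target. So assume $\delta\le1$, which forces $N\le n$. Put
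$$h=\delta/N\le1,\qquad \Lambda=h^{1-\beta},\qquad\text{so that}\qquad Nh^{2\beta}=K/n.$$

A *cell of level $j\ge0$* is an interval $[m2^jh,(m+1)2^jh]$, with $m\in\mathbb Z$, that is contained in $[-\Lambda,\Lambda]$. There are finitely many cells. For a constant $\eta\in(0,1]$ and signs $\xi_{i,I}\in\{-1,1\}$, set
$$u_I(x)=\eta h^{\beta-1}\int_0^x\psi_I,\qquad W_i=\sum_I\xi_{i,I}\,u_I .$$
The function $u_I$ vanishes on one side of $I$ and equals $\pm\theta_I$ on the other, where $\theta_I=\eta h^{\beta-1}|I|\le1$.

The bumps of one level have disjoint supports. Level $j$ therefore contributes at most $C\eta2^{-j(\beta-1)}$ to the Hölder seminorm of $W_i^{(k)}$. For $2\le l\le k$ it contributes at most $C\eta h^{\beta-l}2^{-j(l-1)}$ to $\sup|W_i^{(l)}|$. These bounds are summable in $j$. We fix $\eta=\eta(\beta,\varepsilon)$ so that every choice of signs gives a target in $\mathcal T_n(\beta,\varepsilon)$.

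Give the array $\omega=(\xi_{i,I})$ probability proportional to $\prod_iZ(W_i)$. This cancels the normalising constants. Given $X=x$, the signs are then independent, and $\xi_{i,I}$ has the law $\mu_{I,x_i}$, where
$$\mu_{I,t}(\xi)=\frac{e^{\xi u_I(t)}}{2\cosh u_I(t)}.$$

We let an evaluation at $q$ disclose every sign $\xi_{i,I}$ for which $q_i$ lies in the interior of $I$. These signs determine all derivatives of $V$ at $q$, so this only enlarges the class of schemes.

*Proof of Theorem 1(i).* Call $(i,I)$ *hidden* if $\mathcal R_i$ does not meet the interior of $I$. Define
$$A_I(x,y)=\sum_{\xi=\pm1}\sqrt{\mu_{I,x}(\xi)\mu_{I,y}(\xi)}\le1,\qquad F=\prod_{(i,I)\text{ hidden}}\frac{1}{A_I(x_i,y_i)}\sqrt{\frac{\mu_{I,y_i}(\xi_{i,I})}{\mu_{I,x_i}(\xi_{i,I})}} .$$
We verify the three hypotheses of Proposition 6.

*Property (A).* Take an $(N,0)$-scheme and fix $X$ and the seed. Changing hidden signs changes no answer, so it does not change the run. The sign arrays are thus partitioned into subcubes, on each of which $Y$ and $\mathcal R$ are constant and exactly the hidden signs are free. Conditionally on such a subcube, the hidden signs are independent with laws $\mu_{I,X_i}$. Each factor of $F$ then has mean one, so $\mathbb EF=1$.

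*Property (B).* The product in (B) equals $\prod A_I(x_i,y_i)^{-2}$, taken over hidden pairs. If $I$ lies between the real numbers $x$ and $y$, then
$$A_I(x,y)^2=\frac12\Big(1+\frac1{\cosh\theta_I}\Big)\le1-\frac{\theta_I^2}6,\qquad\text{so}\qquad-\log A_I(x,y)\ge\frac{\theta_I^2}{12}.$$

Suppose $x,y\in[-\Lambda,\Lambda]$ and $|x-y|\ge4\delta$. Choose $j\ge0$ with
$$4N2^jh\le|x-y|<8N2^jh.$$
At least $4N-2$ cells of level $j$ lie between $x$ and $y$. At most $N$ of them have a point of the record in their interior, so at least $N$ are hidden. Each has $\theta_I\ge\eta h^\beta|x-y|/(8\delta)$. Since $Nh^{2\beta}=K/n$, property (B) holds with
$$S(x,y)=\frac{\eta^2}{768}\,\frac Kn\,\frac{|x-y|^2}{\delta^2}$$
for such pairs, and $S(x,y)=0$ for all other pairs.

*Property (C).* Take $\gamma=2+2/(\beta-1)$ and write $G=1+|x|+|y|$. The inequality is immediate for the pairs just considered, and also when $|x-y|<4\delta$. In the remaining case $G\ge\Lambda$. Then $G^{\gamma-2}\ge h^{-2}\ge\delta^{-2}$, so $|x-y|^2\le G^2\le\delta^2G^\gamma$. The moment bound is Lemma A.1(i).

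Proposition 6 bounds the average of the ESJD over sign arrays. Some array therefore satisfies the bound. ∎

*Proof of Theorem 1(ii).* Use the same construction with $K'=\lceil C_1K\log(2n)\rceil$ in place of $K$, where $C_1$ is an absolute constant. As before we may assume that the corresponding $\delta$ is at most one.

If $q_i$ is not interior to $I$, then $u_I(q_i)\in\{0,\pm\theta_I\}$. Hence $V(q)$ is the sum of a quantity determined by the disclosed signs and an integer multiple of $\eta h^\beta$. Since $\Lambda/h=h^{-\beta}\le n$, that integer has absolute value at most
$$n\sum_I|I|/h\le2n^2(1+\log_2n)\le2n^3 .$$
It can be read with $O(\log(2n))$ tests. On this family of targets, the scheme and its reverse can therefore be simulated with $N$ evaluations and $K'$ tests, without changing their records. The proof of (i) applies. ∎

## 5. Application to fractional Brownian targets

Here the law of the environment is prescribed, so we cannot cancel the normalising constants. We control them by a convexity estimate.

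We use the following standard facts about the Cameron–Martin space of fBM, whose norm we denote by $\|\cdot\|_*$. A smooth compactly supported $g$ with $g(0)=0$ belongs to this space, and the harmonisable representation of fBM gives
$$\|g\|_*^2=c_H\int|\lambda|^{1+2H}|\hat g(\lambda)|^2\,d\lambda.\tag{4}$$
If $\|g\|_*=1$, then $|g(t)|\le|t|^H$. In that case we can also write $B=\tilde B+\zeta g$, where $\zeta$ is standard Normal and independent of $\tilde B$.

*Proof of Theorem 4(i).*

*A hidden direction.* Take real numbers $x\ne y$ and a set $R$ of at most $N$ points. Write
$$d=\min\{|x-y|,1\},\qquad G=1+|x|+|y|,$$
and let $\ell$ be the power of two with $d/(16N)<\ell\le d/(8N)$.

The interval $[x\wedge y,\,(x\wedge y)+d]$ contains at least $8N-2$ dyadic intervals of length $\ell$. Discard those whose interior meets $R\cup\{-a,a\}$, and let $I_1,\dots,I_N$ be the leftmost $N$ of the rest. Set
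$$v(t)=\int_0^t\sum_{j=1}^N\psi_{I_j},\qquad g_0=\frac{v''}{\varphi},\qquad g=\frac{g_0}{\|g_0\|_*},\qquad u=\frac v{\|g_0\|_*}.$$
The function $g_0$ is smooth, has compact support and vanishes near zero. The choice of $g$ is symmetric in $x$ and $y$, and only countably many functions can occur. Adding $tg$ to $B$ adds $tu$ to $W$ in (3). This changes no derivative of $W$ at the points of $R$.

The function $u$ is monotone, and its total oscillation is
$$\theta=|u(y)-u(x)|=N\ell/\|g_0\|_*.$$
Since $u''=\varphi g$, and $u'$ is supported in an interval of length at most one,
$$\theta\le\sup|u'|\le\int_0^\infty t^H\varphi(t)\,dt\le C.$$

On the chosen intervals, $1/\varphi$ and its first two derivatives are at most $CG^3$. Hence
$$\int g_0^2\le CG^6N\ell^{-1},\qquad\int(g_0'')^2\le CG^6N\ell^{-5}.$$
Inserting $|\lambda|^{1+2H}\le\ell^{-1-2H}+\ell^{3-2H}\lambda^4$ in (4) gives $\|g_0\|_*^2\le CG^6N\ell^{-2-2H}$. Therefore
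$$\theta^2\ge cG^{-6}N\ell^{2\beta}\ge c\,G^{-6}\,\frac Kn\Big(\frac d\delta\Big)^{2\beta}.\tag{5}$$

*The affinity.* Decompose $B=\tilde B+\zeta g$, and correspondingly $W=\tilde W+\zeta u$. Define the probability density
$$\mu_x(t)\ \propto\ \exp\big(-t^2/2+tu(x)-\log Z(\tilde W+tu)\big).$$
Define $\mu_y$ in the same way, and put $A=\int\sqrt{\mu_x\mu_y}$.

The second derivative of $-\log\mu_x$ is one plus the variance of $u$ under $\pi_{\tilde W+tu}$. It therefore lies in $[1,1+\theta^2]$. The same is true of every exponential tilt of $\mu_x$. By the Cramér–Rao inequality, each tilt has variance at least $1/(1+\theta^2)$. So the cumulant generating function $\Gamma$ of $\mu_x$ satisfies $\Gamma''\ge1/(1+\theta^2)$.

The density $\mu_y$ is the tilt of $\mu_x$ with parameter $\pm\theta$. Consequently
$$-\log A=\tfrac12\Gamma(\pm\theta)-\Gamma(\pm\theta/2)\ge\frac{\theta^2}{8(1+\theta^2)}\ge c\theta^2.\tag{6}$$

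*The hypotheses of Proposition 6.* Make this construction in each coordinate, from $(x_i,y_i,\mathcal R_i)$ and $B^i$. Let
$$F=\prod_{i:\,x_i\ne y_i}\frac1{A_i}\sqrt{\frac{\mu_{i,y_i}(\zeta_i)}{\mu_{i,x_i}(\zeta_i)}}.$$

For (A), take an $(N,0)$-scheme. Fix one of the countably many possible families $(g_i)$, including its index set, and consider the event that the run selects this family. On this event, changing the $\zeta_i$ changes no answer. So the event, and the values of $Y$ and $\mathcal R$ on it, are determined by $X$, the seed, the $\tilde B^i$ and the paths in the remaining coordinates. Given those variables, the $\zeta_i$ are independent with densities $\mu_{i,X_i}$. Thus $F$ has conditional mean one on the event. Summing over the families gives $\mathbb EF=1$.

By (5) and (6), property (B) holds with
$$S(x,y)=c\,G^{-6}\,\frac Kn\Big(\frac d\delta\Big)^{2\beta}.$$

For (C), note that $|x-y|\le Gd$. If $d/\delta\le G^4$, this gives $|x-y|^2\le\delta^2G^{10}$. Otherwise $(d/\delta)^{2\beta-2}\ge G^8$, and it gives $|x-y|^2\le\delta^2G^{-6}(d/\delta)^{2\beta}$. So (C) holds with $\gamma=10$, the moment bound coming from Lemma A.1. Proposition 6 completes the proof. ∎

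## 6. Energy errors of randomised Hamiltonian integrators

In this section we work with one coordinate. Assume that, for some $L\ge2$,
$$\|W\|_\beta\le L-1,\qquad|W'(x)|\le L+|x|/2.\tag{7}$$
The factors of targets in $\mathcal T_n(\beta,1/2)$ satisfy this with $L=2$. We write $A\precsim B$ for $A\le e^{CL}B$, where $C$ depends only on $\beta$ and the integrator.

Put $z=(x,p)$, and define the force and the energy by
$$f(x)=-x+W'(x),\qquad\mathcal E(z)=\tfrac12|z|^2-W(x).$$
Fix an integer $m\ge1$ and $h_0>0$ with $T=mh_0\le1$. The proposal $z'$ is obtained from $z$ by $m$ steps of one of two integrators.

**The case $1<\beta<2$.** Take $h=h_0$. At each step draw a fresh uniform variable $U\in[0,1]$ and set
$$q=x+Uhp,\qquad p^+=p+hf(q),\qquad x^+=q+(1-U)hp^+.$$
This is a volume-preserving relative of the stratified integrator of Bou-Rabee and Marsden (2022), who also show how randomised integrators can be Metropolis adjusted. It uses $s=1$ evaluation per step.

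**The case $\beta\ge2$.** Draw a single $h$ uniformly from $[h_0,2h_0]$. Iterate a fixed palindromic splitting method $\Psi_h:z\mapsto z^+$ of order $r\ge\beta-1/2$. If it has $s$ stages, nodes $\tau_j$ and weights $b_j$, it reads
$$x_j=x+\tau_jhp+h^2\sum_{l<j}b_l(\tau_j-\tau_l)f(x_l),$$
$$p^+=p+h\sum_jb_jf(x_j),\qquad x^+=x+hp+h^2\sum_jb_j(1-\tau_j)f(x_j).$$
Palindromic means that $b_{s+1-j}=b_j$ and $\tau_{s+1-j}=1-\tau_j$. Order $r$ means that the one-step error is $O(h^{r+1})$ for smooth forces.

Leapfrog in drift–kick–drift form has $r=2$ and $s=1$. Methods of every even order exist, with $s=3$ for $r=4$ (Yoshida, 1990). Testing on $f(x)=x^l$ at $z=(0,1)$ shows that the quadrature rule $(b_j,\tau_j)$ on $[0,1]$ is exact for polynomials of degree less than $r$.

In both cases the map $z\mapsto z'$ is a composition of shears, so it preserves volume. Follow it by a momentum flip, and in the first case also replace $(U_1,\dots,U_m)$ by $(1-U_m,\dots,1-U_1)$. The result is an involution, and its second application evaluates $f$ at the same points in the opposite order. The log acceptance ratio is $\rho=\mathcal E(z)-\mathcal E(z')$.

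**Proposition 7.** *Under (7), with $z\sim\pi_W\otimes N(0,1)$,*
$$\mathbb E\rho^2\precsim m\,h_0^{2\beta}.$$

The errors of the individual steps, each of size $h_0^\beta$, thus add up as if they were uncorrelated.

*Proof for $1<\beta<2$.* We have $|f(x)|\precsim1+|x|$ and $|f(x)-f(y)|\precsim|x-y|+|x-y|^{\beta-1}$. Each step multiplies $1+|z|$ by at most $e^{CLh}$, so the whole trajectory has size $\precsim1+|z|$. For one step,
$$\mathcal E(z)-\mathcal E(z^+)=\int_x^{x^+}f-hpf(q)-\tfrac12h^2f(q)^2 .$$
Since $x^+=x+hp+(1-U)h^2f(q)$, this equals
$$hp\Big(\int_0^1f(x+thp)\,dt-f(x+Uhp)\Big)+\big(\tfrac12-U\big)h^2f(x)^2$$
up to an error $\precsim h^{\beta+1}(1+|z|)^2$. The displayed expression has mean zero over $U$ and has size $\precsim h^\beta(1+|z|)^2$. Along the trajectory these expressions are martingale differences. Lemma A.1(i) therefore gives
$$\mathbb E\rho^2\precsim mh^{2\beta}+m^2h^{2\beta+2}\le2mh^{2\beta}.\qquad∎$$

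For $\beta\ge2$ the step size is the only source of randomness in the integrator, and the cancellation comes from the spectral theorem.

In this case $f$ is $L$-Lipschitz and $f(0)=0$. The exact Hamiltonian flow $\Phi_t(z)=(x(t),p(t))$ preserves volume and energy, and $|\Phi_t(z)|\le e^{L|t|}|z|$. By (7), the function $w=1+2L^2+\mathcal E$ satisfies
$$1+|z|^2/8\le w(z)\le1+4L^2+|z|^2.$$
The measure $\nu=w\cdot(\pi_W\otimes N(0,1))$ is invariant under the flow, and each of its polynomial moments is $\precsim1$. Let $\|\cdot\|$ denote the $L^2$ norm with respect to $\nu$ and the law of $h$. Define the quadrature error along the exact trajectory by
$$Q_h(z)=h\sum_jb_jf(x(\tau_jh))-\int_0^hf(x(t))\,dt .$$

**Lemma 8.** *For $\beta\ge2$ and $j\le m$,*
$$\Big\|\sum_{l<j}Q_h\circ\Phi_{lh}\Big\|^2\precsim m\,h_0^{2\beta}.$$

*Proof.* Composition with $\Phi_t$ is a strongly continuous unitary group on $L^2(\nu)$. Let $\sigma$ be the spectral measure of the function $z\mapsto f(x)$. Its total mass is $\precsim1$.

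By the chain rule and the equation $x''=f(x)$, the function $t\mapsto f(x(t))$ has $k-1$ derivatives. On $[0,k]$ the last of them is Hölder of exponent $\beta-k$, with constant $\precsim(1+|z|)^C$. Taking $k$-th differences gives
$$\int|e^{i\lambda t}-1|^{2k}\,\sigma(d\lambda)\precsim t^{2\beta-2}\qquad(0<t\le1).$$
For $|\lambda|\ge M$, the average of the integrand over $t\in[0,1/M]$ is bounded below by a positive constant. Hence
$$\sigma(|\lambda|\ge M)\precsim M^{2-2\beta}\tag{8}$$
for $M\ge1$. The bound on the total mass extends (8) to all $M>0$.

Put
$$\chi(u)=\sum_lb_le^{i\tau_lu}-\int_0^1e^{itu}\,dt,\qquad D_j(u)=\sum_{l<j}e^{ilu}.$$
Exactness of the quadrature rule gives $|\chi(u)|\le C\min\{1,|u|^r\}$. By the spectral theorem, the quantity to be bounded is
$$\int\mathbb E_h\big[h^2\,|\chi(\lambda h)|^2\,|D_j(\lambda h)|^2\big]\,\sigma(d\lambda).$$

Suppose first that $|\lambda|h_0\ge1$. Then $\lambda h$ is uniform on an interval of length at least one. The function $|D_j|^2$ has mean $j$ over each period of length $2\pi$, so $\mathbb E_h|D_j(\lambda h)|^2\le8j$. By (8), these frequencies contribute $\precsim mh_0^2\cdot h_0^{2\beta-2}$.

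Suppose next that $|\lambda|h_0<1$. Then $|D_j(\lambda h)|\le C\min\{m,|\lambda h|^{-1}\}$. Since $2r\ge2\beta-1$, the integrand is at most
$$Ch_0^{2\beta-1}|\lambda|^{2\beta-3}\min\{T^2\lambda^2,1\}.$$
By (8), the range $2^l\le|\lambda|<2^{l+1}$ contributes $\precsim h_0^{2\beta-1}\min\{T^22^l,2^{-l}\}$. The sum over $l\in\mathbb Z$ is $\precsim Th_0^{2\beta-1}=mh_0^{2\beta}$. ∎

*Proof of Proposition 7 for $\beta\ge2$.* Let $e_j=\Psi_h^j-\Phi_{jh}$. Since $\Psi_h$ is a composition of shears, $\Psi_h-\mathrm{id}$ has Lipschitz constant at most $e^{CLh_0}-1$. Summing the one-step recursion for $e_j$ gives
$$\|e_j\|\le(e^{CLh_0}-1)\sum_{l<j}\|e_l\|+\Big\|\sum_{l<j}(\Psi_h-\Phi_h)\circ\Phi_{lh}\Big\|.$$

By Lemma A.2, $\|\Psi_h-\Phi_h-(0,Q_h)\|\precsim h_0^{\beta+1/2}$. Invariance of $\nu$ and Lemma 8 then show that the last term is
$$\precsim\sqrt m\,h_0^\beta+mh_0^{\beta+1/2}\le2\sqrt m\,h_0^\beta .$$
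The discrete Gronwall inequality gives $\|e_m\|\precsim\sqrt m\,h_0^\beta$.

Finally $\rho=\mathcal E(\Phi_{mh}z)-\mathcal E(\Psi_h^mz)$. Both points have size $\precsim|z|$, so $|\rho|\precsim|z|\,|e_m(z)|$. Since $|z|^2\le8w(z)$, we conclude that $\mathbb E\rho^2\precsim\|e_m\|^2$. ∎

## 7. Attaining the bounds

We may assume $K\le n$, since replacing a larger $K$ by $n$ does not change $\min\{1,\delta\}$. For $N\ge s$ and a constant $\kappa\in(0,1]$, set
$$m=\lfloor N/s\rfloor,\qquad T=\kappa\min\{1,\delta\},\qquad h_0=T/m .$$

*Blockwise HMC* splits the coordinates into $K$ non-empty blocks of size at most $2n/K$. Independently in each block, it draws standard Normal momenta, runs the integrator of Section 6, and accepts with probability $1\wedge\exp(\sum_i\rho_i)$. The sum is over the block, and the coordinates of a block share the same $h$ or the same $U_1,\dots,U_m$.

The derivative $\partial_iV$ depends only on $x_i$, so one gradient evaluation serves all the blocks. This is therefore an $(N,K)$-scheme. By the proof of Lemma 5, the start and output of each block are exchangeable, jointly with its record. The blocks are independent, so the scheme is its own reverse.

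**Proposition 9.** *Let $W_1,\dots,W_n$ be independent random functions, possibly deterministic, satisfying (7) with constants $L_i$. Suppose $\mathbb Ee^{tL_i}\le M(t)<\infty$ for all $i$ and all $t>0$. There is $\kappa>0$, depending only on $\beta$, the integrator and the function $M$, for which blockwise HMC satisfies*
$$\mathbb E[\operatorname{ESJD}]\ge\frac{\kappa^2}{128}\min\{1,\delta^2\}.$$

*Proof.* Work within one block, of size $n'$. Since $m\ge N/(2s)$, Proposition 7 gives
$$v:=\sum_i\mathbb E\rho_i^2\le Cn'T^{2\beta}m^{1-2\beta}\le C\kappa^{2\beta}.$$

The symmetry of the log acceptance ratio (Vogrinc and Kendall, 2021, Section 3) states that
$$\mathbb E[\rho_i;\rho_i>0]=\mathbb E[|\rho_i|e^{\rho_i};\rho_i<0].$$
Here it follows by changing variables with the involution of Section 6. Hence
$$-\mathbb E\rho_i=\mathbb E\big[|\rho_i|(1-e^{\rho_i});\rho_i<0\big]\le\mathbb E\rho_i^2 .$$

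Condition on the shared randomness of the integrator. The $\rho_i$ are then independent. By volume preservation each $e^{\rho_i}$ has conditional mean one, so each $\rho_i$ has non-positive conditional mean. Splitting $\sum_i\rho_i$ into its conditional mean and its fluctuation gives
$$\mathbb P(\text{rejection})\le\mathbb E\Big|\sum_i\rho_i\Big|\le v+\sqrt v .$$

The formulae for the integrators give $|x_i'-x_i-mhp_i|\le e^{CL_i}T^2(1+|z_i|)$. The proposed jump of the block therefore has length at least $T(|p|-\kappa J)$, where $J\ge0$ and $\mathbb EJ^2\le Cn'$. The Paley–Zygmund and Markov inequalities give
$$\mathbb P\big(|p|\ge\sqrt{n'}/2\big)\ge\tfrac3{16},\qquad\mathbb P\big(\kappa J>\sqrt{n'}/4\big)\le C\kappa^2 .$$
For small $\kappa$, a jump of length at least $T\sqrt{n'}/4$ is thus proposed and accepted with probability at least $1/8$. Summing over the blocks proves the claim. ∎

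*Proof of Theorem 2.* Apply Proposition 9 with $L_i=2$ and $N_0=s$. ∎

*Proof of Theorem 4(ii).* Apply Proposition 9 with $\beta'$ in place of $\beta$ and with the three-stage integrator of order four. Lemma A.1(ii) supplies the hypothesis. ∎

*Proof of Corollary 3.* Theorems 1 and 2 give the first claim directly. For the upper bounds in the other two claims, use
$$\min\{1,\delta^2\}\le\delta^{2\beta/(2\beta-1)}=Nn^{-1/(2\beta-1)}\qquad(K=1),$$
$$\min\{1,\delta^2\}\le\delta\le(N+K)\,n^{-1/(2\beta)}\qquad(\text{any }K).$$
For the lower bounds, apply Theorem 2 with $N=N_0\lceil n^{1/(2\beta-1)}\rceil$ and $K=1$, and with $N=K=N_0\lceil n^{1/(2\beta)}\rceil$. ∎

## 8. Discussion

### 8.1 Identical marginals

Proposition 9 also applies to the original targets of Vogrinc and Kendall, where a single fBM path is used in every coordinate. For almost every path, HMC with one decision achieves an ESJD per gradient evaluation of at least $n^{-1/(3+2H)-o(1)}$. Their rate for MALA is $n^{-1/(2+H)}$.

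Theorems 1 and 4(i), in contrast, use marginals that differ between coordinates. If the marginals coincide, one gradient evaluation reads the same function $W'$ at $n$ points, and a general scheme can pool this information. We claim no bound in that setting.

### 8.2 Further work and open questions

(a) Blockwise acceptance needs to know the product structure. If the target is rotated by an unknown orthogonal matrix, the scheme with $K=1$ is unaffected and Theorem 1 still applies. The best ESJD per unit of work then lies between $cn^{-1/(2\beta-1)}$ and $Cn^{-1/(2\beta)}$. We do not know its order.

(b) Our budgets are deterministic, and the proof uses (2) in an essential way. The results do not cover samplers built on Poisson thinning or Bernoulli factories, whose evaluation points need not be retraceable.

(c) Theorem 2 concerns the ESJD in stationarity. It gives neither a mixing time nor an optimal acceptance rate. The latter would require a limit theorem for the energy error of HMC on the targets (3).

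## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation: *J. Complexity* 31 (2015).

Beskos, A., N. Pillai, G. Roberts, J. M. Sanz-Serna and A. Stuart (2013). Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli* 19.

Bou-Rabee, N. and M. Marsden (2022). Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. arXiv:2211.11003.

Cao, Y., J. Lu and L. Wang (2021). Complexity of randomized algorithms for underdamped Langevin dynamics. *Commun. Math. Sci.* 19.

Chewi, S., C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*.

Crucinio, F. R., A. Durmus, P. Jiménez and G. O. Roberts (2023). Optimal scaling results for Moreau–Yosida Metropolis-adjusted Langevin algorithms. arXiv:2301.02446.

Dinh, V. C., L. S. T. Ho and C. V. Nguyen (2024). Hamiltonian Monte Carlo on ReLU neural networks is inefficient. arXiv:2410.22065.

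Dobson, P., J. M. Sanz-Serna and K. C. Zygalakis (2026). Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.

Frenkel, D. and B. Smit (2002). *Understanding Molecular Simulation*, 2nd ed. Academic Press.

Horowitz, A. M. (1991). A generalized guided Monte Carlo algorithm. *Phys. Lett. B* 268.

Krieg, D. and E. Novak (2017). A universal algorithm for multivariate integration. *Found. Comput. Math.* 17.

Lee, Y. T., R. Shen and K. Tian (2021). Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.

Neal, R. M. (2011). MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*. CRC Press.

Roberts, G. O., A. Gelman and W. R. Gilks (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7.

Roberts, G. O. and J. S. Rosenthal (1998). Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B* 60.

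Sagawa, T. and M. Ueda (2010). Generalized Jarzynski equality under nonequilibrium feedback control. *Phys. Rev. Lett.* 104.

Shen, R. and Y. T. Lee (2019). The randomized midpoint method for log-concave sampling. *NeurIPS*.

Vogrinc, J. and W. S. Kendall (2021). Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Ann. Appl. Probab.* 31. arXiv:1910.09485.

Yoshida, H. (1990). Construction of higher order symplectic integrators. *Phys. Lett. A* 150.

Zhou, H. and T. Suzuki (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

## Appendix A. Auxiliary estimates

**Lemma A.1.**

*(i) If $|W'(x)|\le L+|x|/2$ with $L\ge1$, and $X\sim\pi_W$, then $\mathbb EX^{2j}\le C_jL^{2j}$ for every integer $j\ge1$.*

*(ii) Let $2<\beta'<2+H$. The function (3) satisfies (7), with $\beta'$ in place of $\beta$, for a random $L$ that has all exponential moments.*

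*Proof.* (i) Integration by parts gives
$$\mathbb EX^{2j}=(2j-1)\,\mathbb EX^{2j-2}+\mathbb E[X^{2j-1}W'(X)].$$
Hence $\frac12\mathbb EX^{2j}\le(2j-1)\mathbb EX^{2j-2}+L\,\mathbb E|X|^{2j-1}$. Hölder's inequality gives the claim.

(ii) Take $L=2+\sup|W'|+\|W\|_{\beta'}$, and recall that $W''=\varphi B$. On $[j,j+1]$ the Lipschitz norm of $\varphi$ is $O((1+|j|)^{-3})$. On the same interval the expected $C^{\beta'-2}$ norm of $B$ is $O((1+|j|)^H)$. The products are summable over $j\in\mathbb Z$. So $L-2$ is an almost surely finite seminorm of a Gaussian process, and Fernique's theorem shows that it has Gaussian tails. ∎

**Lemma A.2.** *In the setting of Section 6, with $\beta\ge2$ and $0<h\le2$,*
$$|\Psi_h(z)-\Phi_h(z)-(0,Q_h(z))|\precsim(1+|z|)^{\beta+3/2}\,h^{\beta+1/2}.$$

*Proof.* Write $\mathcal D[f]$ for the vector on the left. Its two components are
$$x^+-x(h)\qquad\text{and}\qquad h\sum_jb_j\big(f(x_j)-f(x(\tau_jh))\big).$$
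Let $P$ be the Taylor polynomial of $f$ at $x$, of degree $k-1$.

*The normalised case.* Assume first that $|p|\le1$ and that the Taylor coefficients are at most one in absolute value. Assume also that $f-P$ has Lipschitz constant at most $t^{\beta-2}$ on $[x-t,x+t]$, for every $t>0$. Let $h\le h_*$, where $h_*$ is a small constant.

For both forces $f$ and $P$, all positions appearing in $\mathcal D$ lie within $O(h)$ of $x$, and $x_j-x(\tau_jh)=O(h^2)$. In this neighbourhood $f-P=O(h^{\beta-1})$, and $P$ has a bounded Lipschitz constant. Replacing $f$ by $P$ therefore moves each of these positions by $O(h^{\beta+1})$. The part $f-P$ of the force contributes $O(h\cdot h^{\beta-2}\cdot h^2)$ to the second component. Hence
$$\mathcal D[f]-\mathcal D[P]=O(h^{\beta+1}).$$

The integrator has order $r$, and its quadrature rule is exact below degree $r$. So $\mathcal D[P]=O(h^{r+1})$, uniformly over the compact set of admissible momenta and coefficients. Since $r+1\ge\beta+1/2$, we obtain $|\mathcal D[f]|\le Ch^{\beta+1/2}$.

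*The general case.* Put $M=L(1+|z|)$. The substitution
$$(f,p,h)\mapsto(f/M^2,\ p/M,\ Mh)$$
leaves positions unchanged and divides momenta by $M$. By (7), it produces the normalised case whenever $Mh\le h_*$. In that event $|\mathcal D[f]|\le CM(Mh)^{\beta+1/2}$.

If $Mh>h_*$, we use the crude bound $|\mathcal D[f]|\precsim|z|$, which holds because $f$ is $L$-Lipschitz and $f(0)=0$. Multiplying it by $(Mh/h_*)^{\beta+1/2}\ge1$ gives the claim. ∎
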